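# Subgraph Dropout Cannot Replace Node Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Node Parsing Algorithm (NPA) owes its universality on graphs to giving all nodes of a processed subgraph different encodings. Yet a baseline without node encodings is about as accurate when predictions are averaged over random edge orders, a technique called subgraph dropout. We ask how many distinct node encodings dropout can save. To tell all $n$-node graphs apart from $K$ runs, NPA needs $n-O(\log^2(nK))$ of them, whereas $n$ suffice for a single run. Moreover, for every $q$ there are two non-isomorphic simple graphs on which every version of NPA with $q$ node encodings has exactly the same output distribution. For the baseline we give such a pair on 25 nodes, and we show that the baseline nevertheless separates almost all graphs. The lower bounds hold for arbitrary update functions and for every edge sort computed by message passing.

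## 1 Introduction

Message-passing graph neural networks (GNNs) are limited by the Weisfeiler-Lehman (WL) test [2, 3]. Two common remedies are to give the nodes identifiers [4, 5, 6] and to combine several randomized runs [7]. The Node Parsing Algorithm of Brüel-Gabrielsson [1] uses both. It adds edges one at a time, keeps the node encodings within each connected component distinct, and averages its prediction over $K$ random edge orders.

Only the distinct encodings enter the proof of universality, but the experiments suggest that they matter little. With dropout, the baseline NPBA, which has no node encodings, is within 1.6 percentage points of NPA on all four benchmarks and ahead on one [1, Table 1]. The dataset designed there to defeat NPBA relies on loops and parallel edges. This raises a question that, to our knowledge, has not been studied: *how much node identification can be traded for repeated runs?* One extreme case, whether the outputs of NPBA over all edge orders determine the graph, appears as a commented-out open problem in the arXiv source of [1].

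The closest result is due to Nerem et al. [8]. They show that a GNN with $q$ independent random node colors needs $K$ runs with $q^{10}\log(3K)=\Omega(n)$ to separate certain $n$-node graphs. The models differ, and neither result implies the other. In our setting the algorithm decides adaptively which nodes share an encoding, the bound is tight to first order, and there are pairs that no number of runs can separate. Non-isomorphic graphs with equal laws are known for other random processes, such as forest building [9] and infection times [10].

We borrow three ideas. The first is a parity that can be flipped in many places, from Cai, Fürer and Immerman [11], which [8] also uses so that one erasure hides the answer. The second is a subgraph with rotational but no mirror symmetry, as in Tutte's rotors [12]. The third is the identification of random graphs through their nodes of highest degree [13].

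Our contributions are: (i) With $K$ runs, dropout saves only $O(\log^2(nK))$ of the $n$ node encodings. (ii) No fixed number of node encodings is universal, even with unlimited dropout. (iii) NPBA fails on a pair of simple 25-node graphs, which settles the commented-out problem, but succeeds on almost all graphs. The main text gives statements and constructions, and the Appendix contains all proofs.

## 2 Theory

In this section we (i) define the model, (ii) isolate the property of NPA behind all our lower bounds, and state the results for (iii) bounded dropout, (iv) unbounded dropout and (v) the baseline.

### 2.1 Preliminaries

Graphs are finite, simple and unlabeled. The lower bounds therefore also apply to the labeled multigraphs of [1].

**Definition 1.** An *instance* of NPA consists of initial values $h_0,c_0$ and arbitrary functions $r_c,r_v$. It processes a *run*, which is a list $((u_1,v_1),\dots,(u_m,v_m))$ of ordered pairs from a node set $V$. Initially each node $v$ is its own component, with $h(v)=h_0$ and $c(\{v\})=c_0$. Step $i$ replaces the components $S_1\ni u_i$ and $S_2\ni v_i$, which may coincide, by $S=S_1\cup S_2$, and sets
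$$c(S)\leftarrow r_c\big(\{(c(S_1),h(u_i)),(c(S_2),h(v_i))\},\ \mathbb 1_{S_1=S_2}\big),$$
$$h(v)\leftarrow r_v\big(c(S),h(v),\mathbb 1_{v\in S_1}\big)\qquad\text{for all }v\in S.$$
The *output* is the multiset $W$ of all $|V|+m$ values of $c$, together with the multiset $C$ of its values on the final components. NPBA is the case where $h$ is constant and $r_c$ reads only $\{c(S_1),c(S_2)\}$.

**Definition 2.** A *run of $G$* lists each edge of $G$ once, in one of its two directions. A *sort* orders the edges by a score $s_e$ and the ends of each edge by a score $s_v$, breaking ties uniformly at random. It is a *WL sort* if the scores are functions of the WL (color refinement) colors of the nodes involved. For a fixed instance and sort, $\mu_G$ denotes the law of the output on $G$.

The four edge sorts of [1] are WL sorts, as is any sort computed by an ordinary GNN. From here on every sort is a WL sort. In particular, $\mu_G$ depends only on the isomorphism class of $G$.

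**Definition 3.** Two nodes are *fused* if they lie in the same component and have the same $h$-value. An instance *uses at most $q$ states on $G$* if, in every run of $G$ that the sort can produce, no component ever contains more than $q$ distinct $h$-values.

NPBA uses one state, and an instance storing $p$ bits per node uses at most $2^p$. We place no limit on the size of the $c$-values.

**Definition 4.** We say that *$K$ runs separate* $G$ and $H$ if some test, given $K$ independent outputs from one of the two graphs, names that graph with probability at least $2/3$ in both cases.

Separation requires $K\cdot d_{TV}(\mu_G,\mu_H)\ge 1/3$, where $d_{TV}$ is total variation distance. Averaging a learned readout, as subgraph dropout does, is one possible test.

### 2.2 Rewiring

**Definition 5.** A *rewiring* of a run $\omega$ is obtained by replacing the ends of each step with nodes that, in $\omega$, are fused with them just before that step. Every node counts as fused with itself.

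**Lemma 1.** *Fused nodes stay fused. A run and any rewiring of it have the same components, $c$-values and $h$-values after every step. Hence rewiring is an equivalence relation that preserves the output.*

A family of graphs on $V$ *shares an equitable partition* of $V$ if the number of neighbors that a node has in a given part depends only on the node's own part, and not on the node or the graph.

**Lemma 2.** *In such a family, the probability that the sort produces a given run of a given graph depends only on the sequence of parts containing $u_1,v_1,\dots,u_m,v_m$.*

### 2.3 Bounded Dropout

By [1, Theorem 9], some instance separates all non-isomorphic graphs in one run, and it trivially uses at most $n$ states on $n$ nodes. Further runs improve on this very little.

**Theorem 1 (node identification theorem).** *There is an absolute constant $\kappa$ with the following property for all $n\ge2$ and $K\ge1$. Suppose an instance uses at most $q$ states on connected regular graphs with at most $n$ nodes, and $K$ runs separate any two non-isomorphic such graphs. Then*
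$$q\ \ge\ n-\kappa\log^2(nK).$$

Thus polynomially many runs save $O(\log^2 n)$ states, and saving one percent of the states takes $\exp(\Omega(\sqrt n))$ runs. For $K=\exp(o(\sqrt n))$, the least sufficient number of states is $(1-o(1))n$.

### 2.4 Unbounded Dropout

As $K\to\infty$, dropout reveals the whole law $\mu_G$. Even this does not make a finite number of states sufficient.

**Theorem 2.** *For every $q$ there are connected graphs $G\not\simeq H$ such that $\mu_G=\mu_H$ for every WL sort and every instance that uses at most $q$ states on them.*

Consequently, NPA with node encodings of fixed finite precision is not a universal approximator on all graphs. This remains so with subgraph encodings of infinite precision and exact averaging over all edge orders.

### 2.5 The Baseline

**Theorem 3.** *For $q=1$, and in particular for NPBA, the graphs in Theorem 2 can be taken to have 25 nodes and 55 edges.*

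NPA was motivated by persistent homology, and the same pair limits that method as well. Give the edges independent weights from a continuous distribution and add them in increasing order. The *marked merge tree* is the unlabeled tree that records the weight at which components merge, with the birth of each cycle marked on its component.

**Corollary 1.** *The two graphs of Theorem 3 have marked merge trees with the same law. Hence their persistence diagrams in dimensions 0 and 1 have the same joint law.*

These failures are exceptional. Call NPBA *injective* if $r_c$ is injective on unordered pairs and never returns $c_0$.

**Theorem 4.** *There is a class $\mathcal A$ containing a $1-o(1)$ fraction of the graphs on $\{1,\dots,n\}$ with the following property. For injective NPBA with uniformly random edge order, $G,H\in\mathcal A$ and $\mu_G=\mu_H$ imply $G\simeq H$.*

## 3 Method

Each lower bound uses a family of graphs on one node set that splits into two isomorphism classes, and rewires runs of one class into runs of the other. We present the constructions for (i) one state, (ii) $q$ states and (iii) nearly $n$ states.

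### 3.1 Pentagon and Pentagram

Take five *terminals* $z_i$, $i\in\mathbb Z_5$, and twenty nodes $(i,j)$ with $i\ne j$ in $\mathbb Z_5$. Join $(i,j)$ to $z_i$. Join $(i,j)$ to $(k,l)$ if $i,j,k,l$, followed by the remaining element, is an even permutation of $0,1,2,3,4$. This relation is symmetric. Geometrically, the twenty nodes form a dodecahedron, and the terminals mark one of its two mirror-image compounds of five inscribed tetrahedra.

For a 5-cycle $X$ on the terminals, let $G_X$ be this graph with $X$ added. It has 25 nodes and 55 edges. The pair in Theorem 3 comes from the pentagon $\{z_iz_{i+1}\}$ and the pentagram $\{z_iz_{i+2}\}$.

**Lemma 3.** *The twelve graphs $G_X$ form two isomorphism classes of six, one containing the pentagon and the other the pentagram. Applying a transposition of terminals to $X$ changes the class.*

With one state, the first two terminals to share a component are fused. The algorithm cannot notice if they exchange roles in $X$.

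### 3.2 A Vanishing Determinant

With more states we exchange whole subgraphs. Let $X_1,\dots,X_b$, $b\ge3$, be pairwise non-isomorphic regular graphs on $[t]=\{1,\dots,t\}$, all of the same degree, which is at least 3. For a permutation $\pi$ of $[b]$, the graph $G_\pi$ consists of:

1. terminals $z_1,\dots,z_b$;
2. for each $j$, a *block* $T_j$, which is a copy of $[t]$ that carries $X_{\pi(j)}$ and is completely joined to $z_j$;
3. for each even permutation $\gamma$ of $[b]$, a path $p^\gamma_0,\dots,p^\gamma_b$, with $p^\gamma_k$ joined to $z_{\gamma(k)}$ for $k\ge1$.

**Lemma 4.** *$G_\pi\simeq G_{\pi'}$ if and only if $\operatorname{sgn}\pi=\operatorname{sgn}\pi'$.*

The signed sum $\sum_\pi\operatorname{sgn}(\pi)\mu_{G_\pi}$ expands into determinants with one row per block. With $q$ states there are only $2^{O(qt\log t)}$ possible rows, while $b$ can be as large as $2^{\Omega(t^2)}$. Every determinant then has two equal rows.

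### 3.3 A Hidden Cycle

For Theorem 1 we hide the difference between two $\ell$-cycles and one $2\ell$-cycle in a slight imbalance between large sets of twin nodes. Let $\ell\ge8$ be a multiple of 4, let $d\ge2$, and put
$$D=4d+2,\qquad N=\ell D,\qquad n=2N+2\ell.$$
For $\sigma\in\mathbb Z_2^\ell$ we build a graph as follows, with indices in $\mathbb Z_\ell$.

1. *Hubs.* There are $2\ell$ hubs $a_i^0,a_i^1$. Join $a_i^x$ to $a_j^y$ if $j-i\in\{\pm1,\dots,\pm\ell/4\}$.
2. *Pool.* The other nodes form a complete bipartite graph with sides $M_0,M_1$ of size $N$.
3. *Slots.* Partition the pool into slots $U_i\subset M_{\alpha_i}$ and $U_i'\subset M_{\beta_i}$ of size $D$. Here $(\alpha_i,\beta_i)$ is a fixed sequence that takes each value in $\{0,1\}^2$ exactly $\ell/4$ times. We call $U_i\cup U_i'$ *gadget $i$*.
4. *Types.* Give each pool node a type $(x,y)\in\mathbb Z_2^2$. In each slot two *heavy* types occur $d+1$ times each, and the other two occur $d$ times each. The heavy types satisfy $x+y=\sigma_i$ in $U_i$ and $x+y=\sigma_i+1$ in $U_i'$.
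5. *Hub–pool edges.* Join a node of type $(x,y)$ in gadget $i$ to $a_i^x$ and $a_{i+1}^y$. Also join $U_i$ to all hubs with indices $i+2,\dots,i+\ell/2$, and $U_i'$ to all hubs with indices $i+\ell/2+1,\dots,i+\ell-1$.

**Lemma 5.** *These graphs are connected and $n/2$-regular. Two of them are isomorphic if and only if they have the same parity $\epsilon=\sum_i\sigma_i\in\mathbb Z_2$.*

Write $G_0$ and $G_1$ for graphs of the two parities.

**Theorem 5.** *Let $d\ge3000\ell$ and $\ell\ge\ln n$. Every instance that uses at most $n-220\ell^2$ states on $G_0$ and $G_1$ satisfies*
$$d_{TV}(\mu_{G_0},\mu_{G_1})\le 8\exp(-\ell/2^{16}).$$

The pool becomes connected before most of its nodes have met a hub. The algorithm must therefore fuse on the order of $\ell^2$ pairs without knowing their slots or types. These pairs land in the gadgets at random, and two suitable pairs in one gadget allow a rewiring that flips the parity. Theorem 1 follows by taking $\ell$ proportional to $\log(nK)$.

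## 4 Discussion

Unique node encodings were introduced in [1] as a sufficient condition for universality. We have shown that they are very nearly necessary for any subexponential amount of dropout in the range $K=\exp(o(\sqrt n))$, and that no amount of dropout makes a fixed number of encodings sufficient. These are worst-case statements, and Theorem 4 is consistent with the good empirical performance of the baseline.

Several questions remain. We do not know whether the term $\log^2(nK)$ is optimal, and we have not optimized constants. The graphs of Theorem 2 have doubly exponential size, so the growth rate of the number of states needed with unlimited dropout is open. Sorts stronger than the WL test are not covered.

## 5 Broader Impact

This work is theoretical. It cautions against reading good benchmark accuracy of a randomized graph model as evidence that the model is universal.

# Appendices

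## A Theory

### A.1 Proof of Lemma 1

Whenever two fused nodes are updated, $r_v$ receives the same arguments for both, so they stay fused.

Suppose a run and its rewiring have the same components and values before step $i$. The replaced ends lie in the same components as the original ends and have the same $h$-values. So $S_1$, $S_2$ and all arguments of $r_c$ and $r_v$ agree, and the runs agree after step $i$. In particular the two runs have the same fused pairs throughout, which makes rewiring symmetric and transitive. ∎

### A.2 Proof of Lemma 2

By induction on the refinement rounds, all nodes of one part receive the same color in all graphs of the family. Whether a run is sorted therefore depends only on its sequence of parts. The graphs have equally many edges within each part and between any two parts, so they have equally many sorted runs. The sort draws uniformly from these. ∎

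### A.3 Proof of Theorem 4

*Step 1: what the law reveals.* Let $G$ be connected, with $n\ge3$ nodes and $m$ edges. Both numbers can be read from $W$. Call an edge order *connected* if each initial segment forms a connected subgraph. Its *shape* is $x=(x_2,\dots,x_n)$, where $x_j$ is the length of the longest initial segment that spans $j$ nodes.

The output shows whether the order is connected and, if so, its shape. By injectivity we may treat $c$-values as formal terms, and we read the final term backwards. Suppose all initial segments of length at least $i\ge2$ are connected, and step $i$ produces $c$. The segment of length $i-1$ is connected in exactly two cases:

- Step $i$ adds a node. This happens if and only if $c=r_c(\{c',c_0\})$ for some $c'$.
- Step $i$ lies inside a component. This happens if and only if $c=r_c(\{c',c'\})$ for some $c'$ that occurs once in $W$. Indeed, for such a step every other entry of $W$ is a proper subterm of $c'$ or properly contains it. If instead two different components with value $c'$ merge, then $c'$ occurs at least twice.

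In both cases we continue with $c'$. So $\mu_G$ determines the number $F(x)$ of connected edge orders of each shape.

A *growth* is an ordering of the nodes in which each initial segment induces a connected subgraph. Its *profile* is $y=(y_2,\dots,y_n)$, where $y_j$ counts the edges among the first $j$ nodes. Let $g(y)$ be the number of growths with profile $y$. A connected edge order visits the nodes according to exactly two growths, which differ in their first two nodes. Choosing, for each $j$, the edge that adds the $j$th node and then the edges that follow it gives
$$2F(x)=\sum_{y\ge x}g(y)\prod_{j=3}^n (y_j-y_{j-1})\,\frac{(y_j-x_{j-1}-1)!}{(y_j-x_j)!}.$$
Here $x$ and $y$ range over strictly increasing sequences from $1$ to $m$, ordered coordinatewise. The system is triangular with positive diagonal, so $\mu_G$ determines $g$.

*Step 2: the class.* Put $k=\lceil3\log_2n\rceil$. Let $\mathcal A$ consist of the graphs with these properties:

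- (a) Deleting any set of at most $2k+2$ nodes leaves a connected graph.
- (b) Each of the $2k$ largest degrees exceeds the next one by more than $2k+2$. Call the corresponding nodes $t_1,\dots,t_{2k}$ and all other nodes *ordinary*.
- (c) The ordinary nodes have pairwise distinct neighborhoods in $\{t_1,\dots,t_k\}$, and also in $\{t_{k+1},\dots,t_{2k}\}$.

In almost every graph any two nodes have at least $n/5$ common neighbors, by the Chernoff bound. This gives (a).

For (b) we use [14, Theorem 3.15]. If $s\to\infty$, $s=o((n/\log n)^{1/4})$ and $\eta\to0$, then in almost every graph consecutive terms among the $s$ largest degrees differ by at least $\eta s^{-2}\sqrt{n/(4\log n)}$. Take $s=2k+1$ and $\eta=1/\log n$.

For (c) we argue as in [13]. If (b) holds and $u,w$ are ordinary, then $t_1,\dots,t_{2k}$ are, in this order, also the nodes of highest degree in $G-u-w$. That graph is independent of the edges at $u$ and $w$. Hence (b) holds and (c) fails with probability at most $2\binom n2 2^{-k}\le1/n$.

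*Step 3: reconstruction.* Let $G\in\mathcal A$. Delete a sequence of at most $2k+2$ distinct nodes, and record the degree of each at the moment of its deletion. By (a), every such sequence is the reversed end of a growth. So $g$ determines the set of all such records.

Records of length one give the degrees of the $t_j$. By (b), each entry of a record shows whether its node is ordinary and, if not, which $t_j$ it is. We recover the edges in three stages.

1. The records of pairs $(t_i,t_j)$ give the edges among the $t_j$.
2. Comparing the record of $(u,t_1,\dots,t_{2k})$ with that of $(t_1,\dots,t_{2k})$ gives the degree of an ordinary node $u$ and its neighbors among the $t_j$. By (c), this lists each ordinary node exactly once.
3. Consider the record of $(u,t_1,\dots,t_k,w,t_{k+1},\dots,t_{2k})$ with $u,w$ ordinary. The entries of $t_1,\dots,t_k$ identify $u$. After accounting for $u$, the last $k$ entries identify $w$. The entry of $w$ then shows whether $uw$ is an edge.

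This recovers $G$ up to isomorphism. ∎

## B Method

### B.1 Proof of Lemma 3

The permutations of $\mathbb Z_5$ that preserve the pentagon are $i\mapsto\pm i+j$, and all of them are even. So the twelve 5-cycles form two orbits of six under the even permutations, and every odd permutation exchanges the orbits. The map $i\mapsto2i$ is odd and takes the pentagon to the pentagram. Even permutations preserve the construction, so cycles in one orbit give isomorphic graphs.

Conversely, consider an isomorphism $G_X\to G_Y$. Terminals have degree 6 and the other nodes have degree 4, so it permutes the terminals by some $\pi$ with $\pi X=Y$. The node $(i,j)$ has exactly one neighbor $(k,l)$ for each $k\notin\{i,j\}$. It is therefore characterized as follows: it is adjacent to $z_i$, and $z_j$ is the only other terminal adjacent to none of its non-terminal neighbors. Hence $(i,j)$ maps to $(\pi i,\pi j)$. Preserving the edges among these nodes forces $\pi$ to be even. ∎

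### B.2 Proof of Theorem 3 and Corollary 1

The twelve graphs share the equitable partition into terminals and other nodes.

Take a sorted run of some $G_X$, and let $i$ be the first step after which a component contains more than one terminal. This component contains exactly two, say $z$ and $z'$. No edge of $X$ occurs before step $i$, and if step $i$ is an edge of $X$, then it is $zz'$.

Exchange $z$ and $z'$ in all edges of $X$ that occur after step $i$. The result is a run of $G_Y$, where $Y$ is the image of $X$ under the transposition $(z\,z')$. With one state, $z$ and $z'$ are fused after step $i$, so the new run is a rewiring. By Lemmas 1 and 2 it has the same output and the same probability.

The first $i$ steps are unchanged, so the operation is an involution. By Lemma 3 it exchanges the sorted runs of the six graphs in one class with those of the six in the other. Hence $6\mu_G=6\mu_H$.

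For the corollary, use the uniformly random order. The involution preserves, at every step, the components and which of them the step touches. The sorted list of weights is independent of the edge order, so we may use the same list for both runs. Their marked merge trees are then equal. ∎

### B.3 Proof of Lemma 4

An even permutation $\rho$ of the terminals extends to an isomorphism $G_\pi\to G_{\pi\rho^{-1}}$, which maps $T_j$ to $T_{\rho(j)}$ and path $\gamma$ to path $\rho\gamma$.

Conversely, the terminals are the only nodes of degree greater than $t$, so an isomorphism $G_\pi\to G_{\pi'}$ permutes them by some $\rho$. Deleting the terminals leaves the paths and the blocks, and no component of a block is a path. On each path, $p^\gamma_0$ is the only node without a terminal neighbor. So path $\gamma$ maps to a path that meets the terminals in the order $\rho\gamma$, and $\rho$ must be even. Also $T_j$ maps to $T_{\rho(j)}$, which gives $\pi=\pi'\rho$. ∎

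### B.4 Proof of Theorem 2

*Step 1: the blocks.* Let $t\ge8$ be even. Split $[t]$ into $t/2$ pairs, and join every two pairs by one of the two perfect matchings between them. This gives $2^{\binom{t/2}{2}}$ graphs, each regular of degree $t/2-1$ and with the same number $e<t^2$ of edges.

A family of sets is *laminar* if any two members are disjoint or nested. A *pattern* is a list $\theta=((P_1,Q_1),\dots,(P_e,Q_e))$ of pairs of nonempty subsets of $[t]$ such that the sets form a laminar family and at most $3qt$ different unordered pairs occur. Let $\phi_\theta(X)$ be the number of runs of $X$ whose $i$th step lies in $P_i\times Q_i$ for every $i$. The function $\phi_\theta$ depends only on the multiset of unordered pairs in $\theta$.

Every laminar family of nonempty subsets of $[t]$ is contained in the family of $2t-1$ clusters of a rooted binary tree with leaf set $[t]$. There are $(2t-3)!!\le(2t)^t$ such trees. Given the tree, the multiset is specified by $3qt$ pairs of clusters, each with a multiplicity in $\{0,\dots,e\}$. Hence there are at most
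$$B=(2t)^t(4t^4)^{3qt}=2^{O(qt\log t)}$$
different functions $\phi_\theta$. Choose $t$ so large that $2^{\binom{t/2}{2}}/t!>B$. We can then pick $b=B+1$ pairwise non-isomorphic graphs $X_1,\dots,X_b$ of the above kind and form the graphs $G_\pi$.

These graphs are connected and share an equitable partition. Its parts are the set of terminals, the union of the blocks, and for each $k$ the set of all $p_k^\gamma$.

*Step 2: a product formula.* Call two runs *similar* if one is a rewiring of the other in which each step inside a block stays inside that block and all other steps are unchanged. By Lemma 1 this is an equivalence relation that preserves the output.

Fix a class $\Omega$ containing a sorted run $\omega$ of one of the graphs. For each step $(u_i,v_i)$ of $\omega$ inside $T_j$, let $P_i$ and $Q_i$ be the sets of nodes of $T_j$ that are fused with $u_i$ and with $v_i$ just before that step. Let $\theta_j$ be the list of these pairs, with $T_j$ identified with $[t]$.

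The members of $\Omega$ arise by choosing an element of $P_i\times Q_i$ at each step inside a block, with no constraint between the choices. So $\Omega$ contains exactly $\prod_j\phi_{\theta_j}(X_{\pi(j)})$ runs of $G_\pi$. By Lemma 2 they all have one probability $w$, which does not depend on $\pi$. Therefore
$$\sum_\pi\operatorname{sgn}(\pi)\Pr\nolimits_{G_\pi}[\Omega]=w\cdot\det\big[\phi_{\theta_j}(X_k)\big]_{j,k=1}^b.\tag{1}$$

*Step 3: each $\theta_j$ is a pattern.* Fusion partitions $T_j$, and this partition only coarsens during $\omega$. The sets that are ever its parts thus form a laminar family with at most $2t-1$ members. Each member $P$ is a part just before each step in some interval of steps. Let $\lambda(P)$ be the last of them.

At most $t-1$ steps inside $T_j$ join two different components, since each reduces the number of components that meet $T_j$. At any other step inside $T_j$, the two sets lie in one component. Name them $P$ and $Q$ so that $\lambda(P)\le\lambda(Q)$. Just before step $\lambda(P)$, the set $Q$ is still a part and lies in the component of $P$. That component has at most $q$ states, so each $P$ admits at most $q$ sets $Q$. The number of different unordered pairs is at most $t-1+q(2t-1)\le3qt$.

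*Step 4: conclusion.* Since $b>B$, two rows of the determinant in (1) are equal, and it vanishes. Summing over all classes with a given output yields $\sum_\pi\operatorname{sgn}(\pi)\mu_{G_\pi}=0$. By Lemma 4 the left side is $\frac{b!}{2}(\mu_G-\mu_H)$, where $G\not\simeq H$ correspond to even and odd $\pi$. ∎

### B.5 Proof of Lemma 5

A pool node has $N$ neighbors in the pool and $\ell$ among the hubs. A hub has $\ell$ neighbors among the hubs and exactly $D$ in each gadget. All degrees are therefore $N+\ell=n/2$. The graph is connected because the pool is connected and every hub has a neighbor in it.

For fixed $\sigma$, different choices of slots and types differ by a permutation of each side. Exchanging $a_i^0$ and $a_i^1$ flips $\sigma_{i-1}$ and $\sigma_i$. So graphs of equal parity are isomorphic.

For the converse, call the nodes of one slot and one type a *cell*. Nodes of a cell have equal neighborhoods, and different cells have different neighbors among the hubs. No hub shares its neighborhood with another node:

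- A hub has neighbors on both sides of the pool, and a pool node does not.
- The hubs $a_i^0$ and $a_i^1$ differ on gadget $i$.
- Hubs with different indices have different hub neighbors, because for $\ell\ge8$ no nonzero translation preserves $\{\pm1,\dots,\pm\ell/4\}$.

An isomorphism therefore maps hubs to hubs and heavy cells to heavy cells. It also permutes the pairs $\{a_i^0,a_i^1\}$, which are the classes of hubs with equal hub neighbors.

A node of gadget $i$ is adjacent to exactly one hub of pair $j$ if and only if $j\in\{i,i+1\}$. So the isomorphism acts on $\mathbb Z_\ell$ as a rotation or a reflection. Of the two slots of gadget $i$, only $U_i$ is joined to pair $i+2$ and only $U_i'$ to pair $i-1$. Hence a rotation maps all unprimed slots to unprimed slots, and a reflection maps them all to primed slots.

Draw an auxiliary edge $a_i^xa_{i+1}^y$ for each heavy type $(x,y)$ of each $U_i$. The result is two $\ell$-cycles if $\epsilon=0$ and one $2\ell$-cycle if $\epsilon=1$. The primed slots give the same number of cycles, since $\ell$ is even. So isomorphisms preserve $\epsilon$. ∎

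### B.6 Proof of Theorem 5

The graphs are regular, so every WL sort produces a uniformly random run.

*Step 1: one probability space.* Fix the hubs and the two sides. Choose $\sigma$, then the slots, then the types, each uniformly. The number of choices does not depend on $\sigma$, so the whole triple is uniform.

Give each pool node $\ell$ numbered *ports*, one for each of its edges to hubs. For a node of type $(x,y)$ in gadget $i$, port 1 leads to $a_i^x$ and port 2 to $a_{i+1}^y$. The other ports lead to its remaining hubs in an order fixed by its slot.

Independently of all this, give each port, each pool–pool edge and each hub–hub edge an independent *clock*. A clock consists of a uniform time in $[0,1]$ and a fair bit for the direction of the edge. For a port, the bit says whether the pool node comes first. Process the edges in order of time. The parity $\epsilon$ is uniform, and given $\epsilon$ the output has law $\mu_{G_\epsilon}$.

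*Step 2: the pool connects early.* Put $\tau=6\ell/N$, and call the part of the run up to time $\tau$ the *past*. A pool node is *early* if one of its ports has time at most $\tau$, and *late* otherwise. The past determines which nodes are early. It is itself determined by the clocks together with the slots and types of the early nodes.

Call the past *good* if its pool–pool edges connect the pool and at most $24\ell^2$ nodes are early. A set of $k\le N$ pool nodes has at least $kN-k^2/2\ge kN/2$ edges to the rest of the pool. Since $\ell\ge\ln n$, the first condition fails with probability at most
$$\sum_{k\ge1}n^ke^{-3\ell k}\le e^{-\ell}.$$
The number of ports with time at most $\tau$ is binomial with mean $12\ell^2$. By the Chernoff bound, the second condition fails with probability at most $e^{-4\ell^2}$.

Suppose the past is good. At time $\tau$ at least $n-25\ell^2$ late nodes lie in one component, which has at most $n-220\ell^2$ states. Pairing nodes within each state leaves at most one node per state unpaired. This gives at least $96\ell^2$ disjoint fused pairs of late nodes.

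A pair can meet the two sides in three ways. So for some $(\alpha,\beta)$ there is a list of $32\ell^2$ disjoint fused pairs $(u,u')\in M_\alpha\times M_\beta$ of late nodes. Select $(\alpha,\beta)$ and the list by a fixed rule that depends only on the past.

*Step 3: an involution.* A listed pair $(u,u')$ *hits* gadget $i$ if $u\in U_i$ and $u'\in U_i'$. Gadget $i$ is *live* if it is hit at least twice and the first two pairs $(u,u')$, $(v,v')$ that hit it satisfy the following:

- $u$ and $v$ have the two heavy types of $U_i$, in some order;
- $u'$ and $v'$ have the two heavy types of $U_i'$, in some order.

Let $\mathcal E$ be the event that the past is good and some gadget is live. On $\mathcal E$, take the live gadget with least index $i\in\{0,\dots,\ell-1\}$. Exchange the types of $u$ and $u'$, their clocks at port 1, and their clocks at port 2. Do the same for $v$ and $v'$, and flip $\sigma_i$.

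Each of the two slots loses one node of each heavy type and gains one node of each other type. So the new types are valid for the new $\sigma$. The four nodes are late, so the past and the list are unchanged. The slots are also unchanged, gadget $i$ is still live, and the other gadgets are untouched. The operation is therefore an involution of $\mathcal E$. It preserves probability, because it exchanges equally likely triples and permutes independent, identically distributed clocks.

In the run, the operation only replaces some occurrences of $u,u',v,v'$ after time $\tau$ by their fused partners. By Lemma 1 the output is unchanged, while $\epsilon$ is flipped. For every set $O$ of outputs, the contribution of $\mathcal E$ to the following expectation thus cancels:
$$|\mu_{G_0}(O)-\mu_{G_1}(O)|=2\,\big|\mathbb E[(-1)^\epsilon\,\mathbb 1_{\text{output}\in O}]\big|\le2\Pr[\mathcal E^c].\tag{2}$$

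*Step 4: many gadgets are hit twice.* Condition on $\sigma$, the clocks, and the slots and types of the early nodes, and assume the past is good. The list is now fixed. The slots of the late nodes are uniform, subject to the slot sizes and sides. Reveal the slots of the listed pairs, one pair at a time.

Call a gadget *crowded* if more than $d/2$ of its nodes are early or already revealed. There are at most $24\ell^2+64\ell^2=88\ell^2$ such nodes in total. So at most $176\ell^2/d\le\ell/16$ gadgets are ever crowded.

Among the $\ell/4$ gadgets with $(\alpha_i,\beta_i)=(\alpha,\beta)$, call one *open* if it is not crowded and has been hit at most once. Call it *completed* if it received its second hit while open. The next pair hits a given open gadget with conditional probability at least
$$\Big(\frac{D-d/2}{N}\Big)^2\ge\frac1{4\ell^2}.$$
While fewer than $\ell/16$ gadgets are completed, at least $\ell/8$ are open. The next pair then hits some open gadget with conditional probability at least $1/(32\ell)$.

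If fewer than $\ell/16$ gadgets are completed at the end, then there were fewer than $\ell/4+\ell/16<\ell/2$ hits on open gadgets. By stochastic domination and the Chernoff bound, this has probability at most
$$\Pr\big[\operatorname{Bin}(32\ell^2,\tfrac1{32\ell})<\ell/2\big]\le e^{-\ell/8}.$$

*Step 5: some gadget is live.* Reveal all remaining slots. The types of the late nodes are uniform subject to their counts, and independent across slots. A completed gadget has at most $d/2$ early nodes. So in each of its slots, each heavy type is carried by at least $d/2+1$ late nodes.

Prescribe one heavy type for each of $u,v,u',v'$, with different types within a slot. Each of the four nodes in turn has its prescribed type with conditional probability at least $(d/2+1)/D\ge1/8$. Thus the completed gadgets are live independently, each with probability at least $2^{-12}$. If there are at least $\ell/16$ of them, none is live with probability at most $\exp(-\ell/2^{16})$.

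Adding the four failure probabilities gives $\Pr[\mathcal E^c]\le4\exp(-\ell/2^{16})$. The theorem follows from (2). ∎

### B.7 Proof of Theorem 1

Let $\ell$ be the least multiple of 4 greater than $2^{16}\ln(24nK)$. Choose the absolute constant $\kappa$ so that $\kappa\log^2(nK)\ge25000\ell^2$ for all $n\ge2$ and $K\ge1$. If $n<25000\ell^2$, there is nothing to prove.

Otherwise let $d$ be the largest integer with $n':=2\ell(4d+3)\le n$. Then $d\ge3000\ell$, $n'>n-8\ell$ and $\ell\ge\ln n'$. By Lemma 5, the graphs $G_0$ and $G_1$ on $n'$ nodes are connected, regular and non-isomorphic.

If $q\le n'-220\ell^2$, Theorem 5 gives
$$K\cdot d_{TV}(\mu_{G_0},\mu_{G_1})\le8K\exp(-\ell/2^{16})<1/3,$$
so $K$ runs do not separate them. Hence
$$q>n-8\ell-220\ell^2\ge n-\kappa\log^2(nK).\qquad∎$$
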